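# ON THE DYNAMIC REGRET OF ONLINE MULTIPLE MIRROR DESCENT: A PROOF BY ONE TELESCOPING SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the claim that, for smooth and strongly convex costs, the dynamic regret of Online Multiple Mirror Descent (OMMD) is linear in the smallest of the path length, the squared path length, and the sum of squared gradients. We obtain both path bounds from a single telescoping sum of Bregman divergences. The gradient bound takes one line and does not involve the algorithm. Our argument needs no lower bound on the step size, and it allows any number of steps per round, including one. It also avoids two invalid steps in the original proof. Counterexamples show that some of the original statements need correction, and we prove corrected versions.

## 1 INTRODUCTION

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X$ and then observes a cost $f_t$. With $x_t^*=\operatorname{argmin}_{x\in\mathcal X}f_t(x)$, its *dynamic regret* over $T$ rounds is

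$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$

Three measures of difficulty are the *path length*, the *squared path length*, and the *sum of squared gradients*:

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2,\qquad G_T=\sum_{t=1}^T\|\nabla f_t(x_t)\|_*^2.$$

We refer to the manuscript *On the Dynamic Regret of Online Multiple Mirror Descent* as [S]. Its main result, Corollary 6, states that OMMD achieves

$$\mathrm{Reg}_T^d=O(\min(C_T,S_T,G_T)),$$

up to the initial error, without Lipschitz continuity of the costs. This result inherits from Corollary 4 of [S] the hypothesis that the minimizers lie in the relative interior of $\mathcal X$. Section 4 shows that it fails if the hypothesis is dropped.

The proof in [S] converts a contraction of the Bregman divergence into a contraction of the norm. The conversion loses a factor in every round, and the multiple inner steps are there to offset that loss. The proof then solves two recurrences, one for each path length. Its $C_T$ and $G_T$ bounds also pass through an unprojected iterate, the Bregman projection inequality, and a rearrangement that requires a large step size.

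We sum the divergences directly. This removes the conversion, both norm recurrences, and the whole projection argument, along with the parameter restrictions they cause. The proof is in App. B and App. C, and App. A supplies one textbook fact about smoothness. App. D concerns constants in the intermediate theorems of [S] and is not needed for the main result.

## 2 ONLINE MULTIPLE MIRROR DESCENT

### 2.1 PRELIMINARIES

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with more than one point. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The regularizer $r$ and the costs $f_t$ are continuously differentiable.

*Definition 1*: For a differentiable function $g$, its Bregman divergence is

$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$

In this notation, [S] assumes that for all $x,y,z\in\mathcal X$,

$$\tfrac12\|x-y\|^2\le D_r(x,y)\le\tfrac{L_r}{2}\|x-y\|^2,\tag{A1}$$

$$\lambda D_r(x,y)\le D_{f_t}(x,y)\le\tfrac L2\|x-y\|^2,\tag{A2}$$

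$$|D_r(x,z)-D_r(y,z)|\le K\|x-y\|,\tag{A3}$$

where the constants are positive. In particular, $\lambda\le L$. We also use the smoothness in (A1) in its familiar gradient form (see App. A):

$$\langle\nabla r(x)-\nabla r(y),u-v\rangle\le L_r\|x-y\|\,\|u-v\|,\qquad x,y,u,v\in\mathcal X.\tag{1}$$

### 2.2 THE OMMD UPDATE

Fix $x_1\in\mathcal X$, a step size $0<\alpha\le1/L$, and an integer $M\ge1$. In round $t$, OMMD starts at $x_t$ and applies the map

$$x\mapsto\operatorname*{argmin}_{y\in\mathcal X}\big\{\alpha\langle\nabla f_t(x),y\rangle+D_r(y,x)\big\}\tag{2}$$

$M$ times to obtain $x_{t+1}$. Put $x_0^*=x_1$ and

$$a=\alpha\lambda\in(0,1],\qquad\rho=(1-a)^M<1,\qquad e_t=\|x_t-x_t^*\|,\qquad\delta_t=\|x_t^*-x_{t-1}^*\|.$$

Thus $\sum_{t=1}^T\delta_t=C_T+e_1$ and $\sum_{t=1}^T\delta_t^2=S_T+e_1^2$.

## 3 THEORETICAL RESULTS

Throughout, (A1)–(A3) hold, and $\alpha\in(0,1/L]$ and $M\ge1$ are arbitrary. We start from the standard estimate for one mirror step (Lu et al., 2018).

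**Lemma 1** *If (2) maps $x$ to $y$, then*

$$D_r(x_t^*,y)+\alpha\big(f_t(y)-f_t(x_t^*)\big)\le(1-a)D_r(x_t^*,x).$$

*In particular, $D_r(x_t^*,x_{t+1})\le\rho D_r(x_t^*,x_t)$.*

Lemma 1 is proved in App. B. Summing it over the rounds controls the total tracking error by both path lengths at once.

**Lemma 2** *The sum $W=\sum_{t=1}^TD_r(x_t^*,x_t)$ satisfies*

$$W\le\min\left\{\frac{K(C_T+e_1)}{1-\rho},\ \frac{2L_r^2(S_T+e_1^2)}{(1-\rho)^2}\right\}.$$

Lemma 2 and the next three theorems are proved in App. C.

**Theorem 3** *If every $x_t^*$ is in the relative interior of $\mathcal X$, then*

$$\mathrm{Reg}_T^d\le\frac{LK}{1-\rho}(C_T+e_1).$$

**Theorem 4** *Let $\Gamma_T=\sum_{t=1}^T\|\nabla f_t(x_t^*)\|_*^2$. For every $\theta>0$,*

$$\mathrm{Reg}_T^d\le\frac{\Gamma_T}{2\theta}+\frac{2(L+\theta)L_r^2}{(1-\rho)^2}(S_T+e_1^2).$$

*If every $x_t^*$ is in the relative interior of $\mathcal X$, we may delete the first term and take $\theta=0$.*

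**Theorem 5** *Every sequence of decisions in $\mathcal X$ satisfies $\mathrm{Reg}_T^d\le G_T/(2\lambda)$.*

Together, these give the main result of [S] for a wider range of parameters.

**Corollary 6** *If every $x_t^*$ is in the relative interior of $\mathcal X$, then OMMD with any $0<\alpha\le1/L$ and any $M\ge1$ satisfies*

$$\mathrm{Reg}_T^d\le\min\left\{\frac{LK(C_T+e_1)}{1-\rho},\ \frac{2LL_r^2(S_T+e_1^2)}{(1-\rho)^2},\ \frac{G_T}{2\lambda}\right\}.$$

*Remark 1.* The proof in [S] requires $1/(2\lambda)<\alpha\le1/L$, which is possible only when $L<2\lambda$. Corollary 6 allows every condition number.

*Remark 2.* Put $\beta=(1-a)/(1+a)$ and $q=\sqrt{L_r\beta^M}$. Theorems 2, 3 and 5 of [S] state, respectively, the regret bounds

$$\frac{K\lambda}{2a-1}\cdot\frac{1+q}{1-q}\,(C_T+e_1),\tag{3}$$

$$\frac{\Gamma_T}{2\theta}+\frac{LL_r+\theta}{1-2q^2}\Big(S_T+\frac{e_1^2}{2}\Big),\tag{4}$$

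$$\frac{a^2}{2a-1}\cdot\frac{G_T}{2\lambda}.\tag{5}$$

Here $a>1/2$ in (3) and (5). Lower bounds on $M$ ensure $q<1$ in (3) and $2q^2<1$ in (4).

Suppose $a>1/2$. Since $a^2\ge2a-1$, Theorem 5 implies (5). Likewise,

$$\frac{L}{1-\rho}\le\frac{\lambda}{a^2}\le\frac{\lambda}{2a-1},$$

so Theorem 3 implies (3) for interior minimizers. Finally, (A2) gives

$$D_r(x,y)\le\frac{\|x-y\|^2}{2a}.\tag{6}$$

We may therefore use $1/a$ in place of $L_r$ in Theorem 4. Its coefficient is then at most $32(L+\theta)$, so Theorem 4 gives (4) up to an absolute factor.

Under the stated hypotheses of [S], neither (3) nor (4) is true in general, as Section 4 shows. The following supplement, proved in App. D, repairs both.

**Proposition 7** *Allow the minimizers to lie anywhere in $\mathcal X$, and let $p=\sqrt{\rho\min(L_r,1/a)/(1+a)}$.*

*(a) Let $a>1/2$ and $q<1$. Suppose that, for each $t$, (A3) also holds at a point $z=z_t$ with $\nabla r(z_t)=\nabla r(x_t)-\alpha\nabla f_t(x_t)$, as the proof in [S] tacitly assumes. Then $\mathrm{Reg}_T^d$ is at most (3).*

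*(b) If $2p^2<1$, then for every $\theta>0$,*

$$\mathrm{Reg}_T^d\le\frac{\Gamma_T}{2\theta}+\frac{L+\theta}{1-2p^2}\Big(S_T+\frac{e_1^2}{2}\Big).$$

*(c) Suppose that $D_r$ is symmetric, or that $a\ge1/2$ and (A1)–(A2) hold on $\{2y-u:y,u\in\mathcal X\}$. Then (b) holds with $q$ in place of $p$, which implies (4).*

We do not decide whether the exact constant in (4) holds for all $a>1/2$ without the conditions in (c). Corollary 6 does not depend on this question.

## 4 EXAMPLES

**Boundary minimizers.** The derivation of (3) in [S] applies (A3) at the point $z_t$, which may lie outside $\mathcal X$. Take $\mathcal X=[0,1]$, $r(x)=x^2/2$, an even $T$, and

$$f_t(x)=\tfrac12(x-1/T)^2\quad(t\text{ odd}),\qquad f_t(x)=\tfrac12x^2+Tx\quad(t\text{ even}).$$

The assumptions hold with $\lambda=L=L_r=K=1$. The minimizers alternate between $1/T$ and $0$, so $C_T,S_T<1$.

In an odd round, (2) is the map $x\mapsto(1-\alpha)x+\alpha/T$. Hence $x_t\ge\alpha/T$ in every even round, and $\mathrm{Reg}_T^d\ge\alpha T/2$ for every $M$. For large $T$, this contradicts (3). It also shows that the main result cannot be extended to arbitrary boundary minimizers.

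**An asymmetric divergence.** Equation (14) of [S] asserts that $f_t(x)-f_t(x_t^*)\ge\lambda D_r(x_t^*,x)$. Strong convexity gives this only with the arguments of $D_r$ exchanged, and the difference affects (4).

Take $N=10^4$, $\mathcal X=[-1/2,1]$, $T=2$, $b>0$, and

$$r(x)=\tfrac12x^2+\tfrac{N-1}{2}\max(x-0.9,0)^2,\qquad f_1=r,\qquad f_2(x)=r(x)+(b+\tfrac12)x.$$

Then $\lambda=1$, $L=L_r=N$, $x_1^*=0$, $x_2^*=-1/2$, and $\Gamma_T=b^2$. Choose $x_1=1$, $\alpha=1/N$, and $M=7N$. This meets the requirement $M\ge\lceil\frac{1+a}{2a}\log 2L_r\rceil$ of [S].

Each step in the first round multiplies $r'$ by $1-1/N$. Since $r'(1)>1000$,

$$r'(x_2)>1000\,e^{-7N/(N-1)}>0.9=r'(0.9).$$

Thus $x_2>0.9$, and convexity gives $\mathrm{Reg}_T^d\ge b(x_2+\frac12)>1.4b$. On the other hand, $2q^2\le2Ne^{-14}<0.02$ and $S_T+e_1^2/2=3/4$. With $\theta=b$, expression (4) is at most $1.3b+N^2$, so it fails for $b>10N^2$.

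## 5 RELATED WORKS

### 5.1 DYNAMIC REGRET OF ONLINE GRADIENT DESCENT

Mokhtari et al. (2016) derived an $O(C_T)$ bound from a norm contraction. Zhang et al. (2017) introduced $S_T$ and used several gradient steps per round. The splitting with $\theta$ in Theorem 4 is theirs, and the recurrences in App. D follow these two papers. Yang et al. (2016) obtained $O(C_T)$ by telescoping, for smooth costs whose gradients vanish at the minimizers.

Zhao et al. (2018) showed that one Euclidean gradient step per round suffices for a squared path bound, assuming that the nonzero movements of the minimizers have comparable sizes. Their proof uses the convention $x_0^*=x_1$ and meets the same cross term $e_t\delta_t$ as ours. They bound it by unrolling a norm contraction. We absorb it by Cauchy–Schwarz, so no norm contraction is needed.

### 5.2 DYNAMIC REGRET OF ONLINE MIRROR DESCENT

The closest work is [S]. Eshraghi & Liang (2022a) analyze OMMD with the cumulative optimal cost in place of $G_T$. Our numbering and corrections refer only to [S].

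Telescoping with (A3) is a known device, used by Jadbabaie et al. (2015) and Eshraghi & Liang (2022b). The latter treat relatively smooth costs and bound the regret by the path length plus a variation of the costs or their gradients.

Lemma 1 comes from the theory of relative smoothness, as does the use of the convex function $r-\alpha f_t$ (Bauschke et al., 2017; Lu et al., 2018). Theorem 5 is the gradient inequality of Polyak (1963), summed over time. Our contribution is to show that these tools and one telescoping sum give the whole main result of [S].

## 6 CONCLUSION

The $O(\min(C_T,S_T,G_T))$ bound for OMMD follows from a one-step Bregman contraction, one sum over the rounds, and the two sides of (A2). Multiple inner steps improve the constants but are not needed for the order of the bound.

## REFERENCES

[S] *On the Dynamic Regret of Online Multiple Mirror Descent.* Manuscript.

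H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 2017.

N. Eshraghi and B. Liang. Dynamic regret bounds without Lipschitz continuity: online convex optimization with multiple mirror descent steps. *American Control Conference*, 2022a.

N. Eshraghi and B. Liang. Dynamic regret of online mirror descent for relatively smooth convex cost functions. arXiv:2202.12843, 2022b.

A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: competing with dynamic comparators. *AISTATS*, 2015.

H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: improved regret rates for strongly convex problems. *CDC*, 2016.

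B. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.

D. Wachsmuth and G. Wachsmuth. A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282, 2022.

T. Yang, L. Zhang, R. Jin, and J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.

L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. *NeurIPS*, 2017.

Y. Zhao, E. Zhu, X. Liu, and J. Yin. Dynamic online gradient descent with improved query complexity: a theoretical revisit. arXiv:1812.10186, 2018.

## A THE GRADIENT FORM OF SMOOTHNESS

The implication from (A1) to (1) is standard; see Wachsmuth & Wachsmuth (2022) for such equivalences on open convex sets. We include a proof because $\mathcal X$ may have empty interior.

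By continuity, we may assume that $x\ne y$ lie in the relative interior. Let $w$ be a unit vector parallel to the affine hull of $\mathcal X$. Cut the segment from $y$ to $x$ into equal pieces of length $\ell$. For a piece from $b$ to $c$, put $z_\pm=(b+c\pm\ell w)/2$. If $\ell$ is small enough, all these points lie in $\mathcal X$. Since $\|z_+-b\|\le\ell$ and $\|z_--c\|\le\ell$, (A1) gives

$$\ell\langle\nabla r(c)-\nabla r(b),w\rangle=D_r(z_+,b)+D_r(z_-,c)-D_r(z_+,c)-D_r(z_-,b)\le L_r\ell^2.$$

Divide by $\ell$ and add over the pieces. $\square$

## B PROOF OF LEMMA 1

Write $u=x_t^*$ and $h=r-\alpha f_t$, so that $D_h=D_r-\alpha D_{f_t}$. By (A1), (A2) and $\alpha L\le1$,

$$0\le D_h\le(1-a)D_r.\tag{7}$$

The optimality condition for (2), followed by expansion of the definitions, gives

$$0\le\langle\nabla r(y)-\nabla h(x),u-y\rangle=D_h(u,x)-D_h(y,x)-D_r(u,y)-\alpha\big(f_t(y)-f_t(u)\big).$$

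Applying (7) proves the first claim. Since $f_t(y)\ge f_t(u)$, iterating it $M$ times proves the second. $\square$

## C PROOF OF THEOREMS 3, 4 AND 5

### C.1 KEY LEMMA

We prove Lemma 2. We have $D_r(x_0^*,x_1)=0$, so Lemma 1 gives $\sum_{t=1}^TD_r(x_{t-1}^*,x_t)\le\rho W$. Therefore

$$(1-\rho)W\le\sum_{t=1}^T\Big[D_r(x_t^*,x_t)-D_r(x_{t-1}^*,x_t)\Big].\tag{8}$$

By (A3), the $t$-th bracket is at most $K\delta_t$. This proves the first bound.

By convexity of $D_r(\cdot,x_t)$ and (1), the same bracket is at most

$$\langle\nabla r(x_t^*)-\nabla r(x_t),x_t^*-x_{t-1}^*\rangle\le L_re_t\delta_t.$$

By (A1), $\sum_te_t^2\le2W$. Hence (8) and Cauchy–Schwarz give

$$(1-\rho)W\le L_r\sqrt{2W}\sqrt{S_T+e_1^2},$$

which proves the second bound. $\square$

### C.2 PROOF OF THE THEOREMS

The upper bound in (A2) gives

$$f_t(x_t)-f_t(x_t^*)\le\langle\nabla f_t(x_t^*),x_t-x_t^*\rangle+\tfrac L2e_t^2.\tag{9}$$

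If the minimizers lie in the relative interior, the inner product vanishes, so $\mathrm{Reg}_T^d\le LW$. In general, the inner product is at most $\|\nabla f_t(x_t^*)\|_*^2/(2\theta)+\theta e_t^2/2$, so

$$\mathrm{Reg}_T^d\le\frac{\Gamma_T}{2\theta}+\frac{L+\theta}{2}\sum_{t=1}^Te_t^2\le\frac{\Gamma_T}{2\theta}+(L+\theta)W.\tag{10}$$

Lemma 2 now yields Theorems 3 and 4.

The lower bounds in (A1) and (A2) give

$$f_t(x_t)-f_t(x_t^*)\le\|\nabla f_t(x_t)\|_*e_t-\tfrac\lambda2e_t^2\le\frac{\|\nabla f_t(x_t)\|_*^2}{2\lambda}.$$

Summing proves Theorem 5, and Corollary 6 follows. $\square$

## D PROOF OF PROPOSITION 7

Optimality of $x_t^*$ and (A1)–(A2) give $f_t(y)-f_t(x_t^*)\ge\frac\lambda2\|y-x_t^*\|^2$ on $\mathcal X$. Iterate Lemma 1, keeping the cost term in the last step. With (A1) and (6), we obtain

$$\tfrac{1+a}{2}\|x_{t+1}-x_t^*\|^2\le\rho D_r(x_t^*,x_t)\le\tfrac\rho2\min(L_r,1/a)\,e_t^2.$$

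Consequently,

$$e_{t+1}\le p\,e_t+\delta_{t+1}.\tag{11}$$

**(a)** The function $D_r(\cdot,z_t)$ is $K$-Lipschitz on $\mathcal X$, and its gradient at $x_t$ is $\alpha\nabla f_t(x_t)$. Differentiating it from $x_t$ toward $x_t^*$ gives

$$f_t(x_t)-f_t(x_t^*)\le\langle\nabla f_t(x_t),x_t-x_t^*\rangle\le Ke_t/\alpha.$$

If $p<1$, summing (11) therefore yields

$$\mathrm{Reg}_T^d\le\frac{K\lambda}{a(1-p)}(C_T+e_1).$$

For $M=1$, we have $p\le q<1$, so $a(1-p)\ge(2a-1)(1-q)$. For $M\ge2$, we have $p\le(1-a)/a<1$, so $a(1-p)\ge2a-1$. In both cases the bound is at most (3).

**(b)** By (11), $e_{t+1}^2\le2p^2e_t^2+2\delta_{t+1}^2$. Hence $(1-2p^2)\sum_te_t^2\le e_1^2+2S_T$. Substitute this into the first inequality of (10).

**(c)** Use the notation of App. B, and put $P=D_r(u,y)$ and $Q=D_r(y,u)$. It suffices to show that

$$(1+a)P\le(1-a)D_r(u,x).\tag{12}$$

Indeed, iterating (12) and using (A1) gives (11) with $q$ in place of $p$. The proof of (b) then applies, and (4) follows because $L_r\ge1$.

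If $D_r$ is symmetric, then $f_t(y)-f_t(u)\ge\lambda Q=\lambda P$, and Lemma 1 gives (12).

In the other case, let $w=2y-u$, and note that (6) and (7) hold on the enlarged set. The optimality conditions at $y$ and $u$ give $P+Q\le\langle\nabla h(x)-\nabla h(u),y-u\rangle$. Doubling and applying (7), we get

$$2(P+Q)\le D_h(u,x)+D_h(w,u)-D_h(w,x)\le(1-a)\big(D_r(u,x)+D_r(w,u)\big).$$

By (6) and (A1), $D_r(w,y)\le\|y-u\|^2\le2Q$. Thus $D_r(w,u)=D_r(w,y)+P+2Q\le P+4Q$. Since $4(1-a)\le2$, the terms in $Q$ can be discarded, which leaves (12). $\square$
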